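\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{asm}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{rem}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\T}{^{\mathsf T}}
\newcommand{\F}{_{\mathrm F}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\hy}{\widehat y}
\newcommand{\hA}{\widehat A}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}

\title{Sharp limits on the data misfit of Kalman filter DMD\\ for slowly varying contractions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
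\maketitle

\begin{abstract}
Kalman filter versions of dynamic mode decomposition (DMD) track a time-varying Koopman operator from noisy snapshots. Liu, Liu, Tong and Jiang bounded the long term data misfit of such a filter linearly in the noise and the parameter drift, assuming a linearization and a bounded ensemble. We find the best bound that any method can have under assumptions on the system alone. Let a vector of $d\ge2$ observables start in the unit ball and evolve by linear contractions $A_k$ with $\|A_{k+1}-A_k\|\F\le\sqrt d\,\delta$, where $\delta\le1$. Let the snapshots carry noise of norm at most $\sigma\le1$. Up to absolute constants, the minimax long term mean squared one-step forecast error is $\sigma^2$ plus a drift term, which equals $d^2\delta^2$ for $\delta\le d^{-3}$, $d^5\delta^3$ for $d^{-3}\le\delta\le d^{-2}$, and $\min\{1,d\delta\}$ for $\delta\ge d^{-2}$. The lower bound uses orthogonal systems whose modes and eigenvalues both vary slowly. A damped Kalman filter, tuned with $\delta$ and $\sigma$, attains it without any excitation condition. We also prove a lower bound for sliding window methods, which is sharp for exact data when the window is not too short.
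\end{abstract}

\noindent\textbf{Key words.} Dynamic mode decomposition, Kalman filter, non-autonomous system, minimax lower bound

\smallskip
\noindent\textbf{MSC codes.} 37M10, 62C20, 93E11

\section{Introduction}
Dynamic mode decomposition (DMD) \cite{Rowley,Schmid} fits a matrix to consecutive snapshots of a dynamical system. The eigenpairs of this matrix approximate Koopman eigenvalues and modes, and the matrix itself forecasts the next snapshot. For a non-autonomous system the fit has to be renewed as data arrive. One can refit on a moving window \cite{Macesic,Zhang}, discount old snapshots \cite{Zhang}, or let a Kalman filter update the entries of the matrix \cite{Nonomura}.

Liu, Liu, Tong and Jiang \cite{LLTJ} apply an ensemble Kalman filter to the modes and eigenvalues. They bound its time-averaged squared data misfit linearly in the noise and in the drift of the parameters, and conclude that slowly evolving systems can be fitted well. Besides a linearization, their theorem assumes that the ensemble stays bounded. This hypothesis concerns the run of the filter, and it is a strong one. It bounds the innovation variance, and then the classical $H^\infty$ estimate of Hassibi and Kailath \cite{HK} already turns both linear terms into squares. So the substantial question is how small the misfit can be made when only the system is constrained.

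Several lines of work bear on this question. The worst-case analysis of the Kalman filter in \cite{YP} assumes a detectable time-invariant model. Online regression with a drifting target \cite{HW,MC} needs no such condition. For example, projected gradient descent \cite{HW} pays the radius of the parameter set times the path length, which is again linear in the drift. For arbitrary regressors a linear term is unavoidable, since a direction may go unobserved for a long time and then appear abruptly. In DMD, however, the regressors are produced by the drifting matrix itself. Ghai, Lee, Singh, Zhang and Zhang \cite{Ghai} used this fact for time-invariant systems, showing by a volume argument that the current state is a small combination of earlier ones. More recent prediction guarantees \cite{PaiZheng,RAH} also concern time-invariant systems. Limits caused by time variation are known for identification with chosen inputs \cite{ZLW} and for control \cite{Minasyan}. We know of no earlier result that determines the forecast error of a free trajectory in terms of dimension and drift.

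In this article we determine that error, up to absolute constants, for trajectories in the unit ball driven by $d\times d$ contractions. Suppose that the matrices move by at most $\sqrt d\,\delta$ per step in Frobenius norm and that the noise has norm at most $\sigma$, with $\delta,\sigma\le1$. Then the optimal long term misfit is of order $\sigma^2$ plus the following drift term.
\begin{center}
\begin{tabular}{lcccc}
\toprule
drift & $\delta\le d^{-3}$ & $d^{-3}\le\delta\le d^{-2}$ & $d^{-2}\le\delta\le d^{-1}$ & $\delta\ge d^{-1}$\\
\midrule
drift term & $d^2\delta^2$ & $d^5\delta^3$ & $d\delta$ & $1$\\
\bottomrule
\end{tabular}
\end{center}
Here $d\delta$ is the parameter radius $\sqrt d$ times the parameter drift $\sqrt d\,\delta$. Thus a linear drift term of the kind found in \cite{LLTJ} is the best possible for $d^{-2}\le\delta\le d^{-1}$, for every method and even for orthogonal dynamics. For slower drift it can be improved, first to a cubic and then to a quadratic term, and no further. The lower bound comes from systems in which a slow splitting of eigenvalues exposes modes that have been drifting unseen. The upper bound comes from a determinant comparison, which proves that the innovation variance of a damped filter stays bounded.

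Section~\ref{sec2} sets up the problem and Section~\ref{sec3} describes the filter. Section~\ref{sec4} states the results, including those for sliding windows and for matrices that are not contractions. Section~\ref{sec5} constructs the examples, and Appendix~\ref{app} completes the proofs.

\section{Preliminaries}\label{sec2}
We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$, $\|\cdot\|\F$, $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms. The symbols $\lesssim$, $\gtrsim$, $\asymp$ and $O(\cdot)$ hide absolute constants only.

\subsection{Slowly varying Koopman matrices}
Let $x_k$ be the state of a non-autonomous system at time $t_k$. Let $g$ be a vector of $d$ real observables whose span is invariant under each one-step Koopman operator $\mathcal K^{t_{k+1},t_k}$. Then $g_k=g(x_k)$ and the snapshots $\hy_k$ satisfy
\begin{equation}\label{eq:model}
g_{k+1}=A_kg_k,\qquad \hy_k=g_k+\epsilon_k,\qquad k\ge0,
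\end{equation}
with unknown matrices $A_k\in\R^{d\times d}$. Throughout, $d\ge2$, $0<\delta\le1$ and $0\le\sigma\le1$.

\begin{asm}\label{asm}
We have $|g_0|\le1$, and for all $k\ge0$,
\[
\|A_k\|\le1,\qquad \|A_{k+1}-A_k\|\F\le\sqrt d\,\delta,\qquad |\epsilon_k|\le\sigma .
\]
\end{asm}

\begin{rem}
If the flow preserves a measure for which the observables are orthonormal, then $A_k$ is orthogonal. The drift condition holds whenever $\|A_{k+1}-A_k\|\le\delta$. As in \cite{LLTJ}, the noise is a deterministic sequence. The trajectory need not explore $\R^d$.
\end{rem}

\subsection{Data misfit}
A \emph{forecaster} computes $\bar y_{k+1}\in\R^d$ from $k$, the snapshots $\hy_0,\dots,\hy_k$ and possibly an independent random seed. It may know $d,\delta,\sigma$. It has \emph{window} $n$ if it uses only the snapshots $\hy_j$ with $k-n\le j\le k$. The value $n=\infty$ means no restriction, and covers recursive filters. The \emph{misfit} of a forecaster on a system is
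\[
\limsup_{T\to\infty}\frac1T\sum_{k=1}^T\mathbb E\,|\bar y_k-g_k|^2 .
\]
Let $\cE_n=\cE_n(d,\delta,\sigma)$ be the infimum, over forecasters with window $n$, of the supremum of the misfit under Assumption~\ref{asm}.

We recall the bound of \cite[Section 4.2]{LLTJ}. There the data are $h_k(\theta_k^\dagger)+\epsilon_k$ for a drifting parameter $\theta_k^\dagger$. The map $h_k$ is assumed to agree, on the ensemble and the truth, with an affine map whose linear part has norm at most $M$. The ensemble and the truth are assumed to have norm at most $R$. The conclusion for the ensemble mean prediction is
\begin{equation}\label{eq:source}
\frac1T\sum_{k<T}|\bar y_k-h_k(\theta_k^\dagger)|^2\le\frac{C_1}T+\frac{C_2}T\sum_{k<T}|\epsilon_k|+\frac{C_3}T\sum_{k<T}|\theta^\dagger_{k+1}-\theta^\dagger_k| ,
\end{equation}
with constants depending on $M$, $R$ and the settings of the filter. The vectors on the left are stacks of delayed snapshots. For a fixed initialization, the last block of $\bar y_k$ is a forecast of $g_k$ from earlier data. Lower bounds on $\cE_\infty$ therefore apply to the left side of \eqref{eq:source}, for any number of delays and any ensemble size.

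\subsection{A two-point argument}
All our lower bounds use the following standard observation.

\begin{lemma}\label{lem:sign}
Let a system and its snapshots be built from independent uniform signs, with $|g_k|\le1$ always, and let $\tau_k\ge0$ be numbers. Suppose that for each $k$ with $\tau_k>0$ there is a sign whose reversal, whatever the other signs are, moves $g_k$ by $2\tau_k$ and does not change the snapshots available for $\bar y_k$. Then for every forecaster, some choice of signs gives a misfit of at least $\limsup_TT^{-1}\sum_{k=1}^T\tau_k^2$.
\end{lemma}

\begin{proof}
Projecting the forecasts onto the unit ball does not increase the losses and bounds them by $4$. Since $\frac12(|y-g|^2+|y-g'|^2)\ge\frac14|g-g'|^2$, the loss at time $k$ has mean at least $\tau_k^2$ over the signs. The reverse Fatou lemma gives the bound for the mean of the misfit, hence for some choice of signs.
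\end{proof}

\begin{rem}\label{rem:rotation}
The estimate \eqref{eq:source} is not tied to a particular $h_k$. We measure drift on the one-step matrix, for which the observation map $A\mapsto A\hy_k$ is exactly linear. In \cite{LLTJ} the parameter consists instead of the modes, the amplitudes and the $k$-th roots of the eigenvalues of the cumulative operator $\mathcal K^{t_k,0}$. The average drift of that parameter cannot control the misfit by itself.

Indeed, let $d=2$ and $|g_0|=1$, take exact data, and let $A_k$ be the rotation by $\xi_k\delta/2$ with signs $\xi_k$. By Lemma~\ref{lem:sign}, every forecaster has misfit at least $\sin^2(\delta/2)$ for some signs. The modes and amplitudes are constant, and the roots are $\ee^{\pm\ii\vartheta_k}$, where $\vartheta_k$ is the mean of the first $k$ angles. Since $|\vartheta_{k+1}-\vartheta_k|\le\delta/(k+1)$, the right side of \eqref{eq:source} tends to zero for any constants.
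\end{rem}

\section{Koopman matrix estimation with a damped Kalman filter}\label{sec3}
As in \cite{Nonomura}, we take the matrix as the state of the filter. We model its entries by stationary autoregressions with variance $1/w$ and coefficient $\kappa=1-\gamma$. Such damping is the leakage device of adaptive control \cite{IK}. All rows share one $d\times d$ covariance, so a step costs $O(d^2)$ operations.

\begin{algorithm}[ht]
\caption{Damped Kalman filter DMD}\label{alg}
\begin{algorithmic}[1]
\REQUIRE snapshots $\hy_0,\hy_1,\dots$, parameters $w>0$ and $0<\gamma<1$
\STATE $\kappa=1-\gamma$, \ $q=(1-\kappa^2)/w$, \ $\hA_0=0$, \ $P_0=I/w$
\FOR{$k=0,1,2,\dots$}
\STATE forecast $\bar y_{k+1}=\hA_k\hy_k$
\STATE $s_k=1+\hy_k\T P_k\hy_k$, \ $P_k^+=P_k-P_k\hy_k\hy_k\T P_k/s_k$
\STATE $\hA_{k+1}=\kappa\big(\hA_k+(\hy_{k+1}-\bar y_{k+1})\hy_k\T P_k^+\big)$, \ $P_{k+1}=\kappa^2P_k^++qI$
\ENDFOR
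\end{algorithmic}
\end{algorithm}

By induction, $0\prec P_k\preceq I/w$. Unless stated otherwise we choose
\begin{equation}\label{eq:tuning}
w=\min\{1,\ d^4\delta^2+d\sigma^2\},\qquad \gamma=\min\{\delta,\ w/d\},
\end{equation}
and we define the start-up time
\[
n_0=\Big\lfloor\frac{\log(1/w)}{\log\rho}\Big\rfloor,\qquad\rho=1+\frac1d .
\]
The covariance can be as large as $1/w$ in directions that the trajectory avoids. The main point of the analysis is that the innovation variance $s_k$ is nevertheless bounded by an absolute constant from time $n_0$ on.

\section{Analysis results}\label{sec4}
For $n\in\{0,1,\dots,\infty\}$ put
\begin{equation}\label{eq:Psi}
a=\min\{1,d^2\delta\},\qquad
\Psi_n=\min\Big\{1,\ \sigma^2+d^2\delta^2+a^2d\delta+\frac{a^2d}{n+d}\Big\},
\end{equation}
where the last term is zero for $n=\infty$.

\subsection{Lower bounds}
\begin{theorem}\label{thm:lower}
For all $d\ge2$, $0<\delta\le1$, $0\le\sigma\le1$ and $0\le n\le\infty$,
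\[
\cE_n\gtrsim\Psi_n .
\]
The bound still holds if, in addition to Assumption~\ref{asm}, the $A_k$ must be orthogonal and of the form $\Phi_k\Lambda_k\Phi_k^*$, with $\Phi_k$ unitary, $\Lambda_k$ diagonal and
\begin{equation}\label{eq:spectral}
\max\big\{\|A_{k+1}-A_k\|,\ \|\Phi_{k+1}-\Phi_k\|,\ \|\Lambda_{k+1}-\Lambda_k\|\big\}\le\delta .
\end{equation}
\end{theorem}

The proof is given in Section~\ref{sec5} and Appendix~\ref{app:lower}. The terms of \eqref{eq:Psi} have simple origins. A trajectory may return to a direction only after about $d$ steps, when the matrix has moved there by $d\delta$. This costs $d^2\delta^2$. Next, eigenvalues that separate at speed $\delta$ build up a phase difference of order $d^2\delta$ within $d$ steps. This can carry an amplitude of order $a$ into about $d$ unobserved directions before any of them is visited twice. Each such burst costs $a^2d$. It can be repeated once those directions have drifted again, after about $1/\delta$ steps, or once the last burst has left the window.

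The same construction gives a statement in the Euclidean parameter norm of \eqref{eq:source}, with no dimension in the constants.

\begin{proposition}\label{prop:exponent}
For every $0<\Delta\le1$ there are $d\lesssim\Delta^{-2/3}$ and an orthogonal $A_*\in\R^{d\times d}$ with the following property. Every forecaster has misfit $\gtrsim\Delta$ on some orthogonal system with exact data, $|g_0|=1$, and
\[
\|A_k-A_*\|\F\le6,\qquad\|A_{k+1}-A_k\|\F\le\Delta\qquad\text{for all }k .
\]
\end{proposition}

For $\theta=A-A_*$, the observation map $\theta\mapsto(A_*+\theta)\hy_k$ is affine with $M=1$, and the true parameter has norm at most $6$. Hence no method can raise the drift in \eqref{eq:source} to a power greater than one with a constant that depends only on $M$ and the size of the true parameter.

\subsection{Upper bound and optimal rate}
\begin{theorem}\label{thm:upper}
Under Assumption~\ref{asm}, Algorithm~\ref{alg} with the parameters \eqref{eq:tuning} satisfies, for every $T>n_0$,
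\[
\frac1T\sum_{k=n_0+1}^{T}|\bar y_k-g_k|^2\lesssim\frac{dw}T+\sigma^2+d^2\delta^2+a^2d\delta .
\]
\end{theorem}

The proof is in Appendix~\ref{app:upper}. Like \eqref{eq:source}, this estimate is deterministic. Together with Theorem~\ref{thm:lower}, it identifies the optimal misfit.

\begin{theorem}\label{thm:rate}
For all $d\ge2$, $0<\delta\le1$ and $0\le\sigma\le1$, the minimax misfit under Assumption~\ref{asm} is
\[
\cE_\infty\asymp\Psi_\infty=\min\big\{1,\ \sigma^2+d^2\delta^2+\min\{d^5\delta^3,\ d\delta\}\big\}.
\]
Moreover, $\cE_n\asymp\Psi_n$ if $n\ge4d(1+2\log(1/a))$ and either $\sigma=0$ or $n\ge d^2$.
\end{theorem}

\begin{rem}
Take exact data and $\ee^{-d^2}\le\delta\le1/d$, and put $n_*=\min\{d^3,1/\delta\}$. Then $\Psi_\infty\asymp a^2d/n_*$, so $\cE_n/\cE_\infty\gtrsim n_*/(n+d)$ for every $n$. The threshold in Theorem~\ref{thm:rate} is $O(n_*)$, because $\log(1/a)\le\min\{d^2,1/a\}$. So a window of order $n_*$ attains the optimal misfit up to a constant. For a constant matrix and exact data, window $d$ already gives zero error. Thus for slow drift the required window can be longer by a factor of order $d^2$. This concerns moving window methods. It does not restrict the number of delays inside a recursive filter.
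\end{rem}

\subsection{Systems with transient growth}
Contractivity is what keeps the linear rate away until $d$ reaches $\delta^{-1/2}$. Let $\cE'$ be defined like $\cE_\infty(d,\delta,0)$, with the conditions $\|A_k\|\le1$ and $|g_0|\le1$ replaced by $\|A_k\|\le2$ and $\sup_k|g_k|\le1$.

\begin{proposition}\label{prop:growth}
For $d\ge2$ and $0<\delta\le1$ we have $\cE'\le\min\{1,\,16d\delta,\,9d\cdot36^d\delta^2\}$. If $d\ge4+2\log_2(1/\delta)$, then $\cE'\asymp\min\{1,d\delta\}$.
\end{proposition}

The proof is in Appendix~\ref{app:growth}. In particular, $\cE'\le9d\delta^{1.1}$ when $d\le\frac14\log(1/\delta)$. In this larger class the linear rate therefore sets in at a dimension of order $\log(1/\delta)$.

\section{Examples}\label{sec5}
All data in this section are exact, and the symbols $\xi$ denote independent uniform signs.

\subsection{A ring of rotations}\label{sec:ring}
Let $d\ge6$, $m=\lfloor d/3\rfloor$ and $\eta=\delta/3$. We work in $\R^m\otimes\R^3$ and let $A_k$ be the identity on any remaining coordinates. Let $e_j$, with $j$ read modulo $m$, be the standard basis of $\R^m$, and let $Se_j=e_{j+1}$. We call $j$ a site. Let $u_1,u_2,u_3$ be the standard basis of $\R^3$. Let $Y(\beta)$ and $Z(\varphi)$ be the rotations about $u_2$ and $u_3$ with
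\[
Y(\beta)u_3=\sin\beta\,u_1+\cos\beta\,u_3,\qquad Z(\varphi)u_1=\cos\varphi\,u_1+\sin\varphi\,u_2 .
\]
Given tilts $\beta_k$ and phases $\varphi_j(k)$, define the orthogonal matrices
\begin{equation}\label{eq:ring}
G_k=\sum_je_je_j\T\otimes Z(\varphi_j(k)),\qquad A_k=G_k\big(S\otimes Y(\beta_{k+1}-\beta_k)\big)G_k\T .
\end{equation}
Suppose that
\begin{equation}\label{eq:compat}
\varphi_k(k-1)=\varphi_k(k)\quad\text{whenever }k\ge1\text{ and }\beta_k\ne0 .
\end{equation}
Then the unit vectors
\begin{equation}\label{eq:traj}
g_k=e_k\otimes Z(\varphi_k(k))Y(\beta_k)u_3
\end{equation}
form a trajectory. Indeed, $A_kg_k=e_{k+1}\otimes Z(\varphi_{k+1}(k))Y(\beta_{k+1})u_3$. This equals $g_{k+1}$ by \eqref{eq:compat} if $\beta_{k+1}\ne0$, and because $Z$ fixes $u_3$ otherwise.

One unitary matrix $\Phi$ diagonalizes all the $S\otimes Y(\alpha)$, with eigenvalues $\ee^{2\pi\ii l/m}\ee^{\ii s\alpha}$ for $0\le l<m$ and $s\in\{-1,0,1\}$. So we may take $\Phi_k=G_k\Phi$. If
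\begin{equation}\label{eq:slow}
|\beta_{k+2}-2\beta_{k+1}+\beta_k|\le\eta,\qquad|\varphi_j(k+1)-\varphi_j(k)|\le\eta\qquad\text{for all }j,k,
\end{equation}
then $\Lambda_k$ and $\Phi_k$ move by at most $\eta$ per step in operator norm, and $A_k$ by at most $3\eta=\delta$. In that case Assumption~\ref{asm} and \eqref{eq:spectral} hold.

\subsection{Drift between visits}
Take $\beta_k\equiv\pi/2$ and $\psi=\min\{\pi/2,(m-1)\eta\}$. For $0\le j<m$ let $\varphi_j$ vanish up to time $j$. For each $k\ge0$, let the phase of site $k$ change linearly by $\xi_k\psi$ during $[k,k+m-1]$ and stay constant during $[k+m-1,k+m]$. Then \eqref{eq:compat} and \eqref{eq:slow} hold. By \eqref{eq:traj}, reversing $\xi_k$ leaves $g_0,\dots,g_{k+m-1}$ unchanged and moves $g_{k+m}$ by $2\sin\psi$. Lemma~\ref{lem:sign} gives
\begin{equation}\label{eq:lb1}
\cE_\infty\ge\sin^2\psi\gtrsim\min\{1,d^2\delta^2\}.
\end{equation}

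\subsection{Bursts into hidden modes}\label{sec:burst}
Let $b=\min\{1,\eta m^2/(2\pi^2)\}$, so that $b\asymp a$. For an integer $L>m$, let $f$ be the $L$-periodic function with
\[
f(t)=b\sin^2(\pi t/m)\ \text{ on }[0,m],\qquad f(t)=0\ \text{ on }[m,L],
\]
and put $\beta_k=f(k)$. The derivative $f'$ is Lipschitz with constant $2\pi^2b/m^2\le\eta$, which gives the first half of \eqref{eq:slow}. We call $[lL,lL+m]$ the $l$-th burst.

Take $L=m+\lceil\pi/\eta\rceil$. Set $\varphi_j=\xi_{l,j}\pi/2$ throughout the $l$-th burst, and interpolate linearly between bursts. Then \eqref{eq:compat} and the second half of \eqref{eq:slow} hold. The trajectory is
\[
g_k=\begin{cases}e_k\otimes(\xi_{l,k}\sin\beta_k\,u_2+\cos\beta_k\,u_3),&lL<k<lL+m,\\ e_k\otimes u_3,&\text{otherwise}.\end{cases}
\]
The phases are invisible between bursts, and the interior times of a burst visit distinct sites. Hence Lemma~\ref{lem:sign} applies with $\tau_k=\sin\beta_k$. Since $\sum_{i=0}^{m-1}\sin^2(\pi i/m)=m/2$, the Cauchy--Schwarz inequality shows that each burst contributes
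\[
\sum_{i=0}^{m-1}\sin^2f(i)\ge\frac{4b^2}{\pi^2}\sum_{i=0}^{m-1}\sin^4\frac{\pi i}m\ge\frac{b^2m}{\pi^2}.
\]
Therefore
\begin{equation}\label{eq:lb2}
\cE_\infty\ge\frac{b^2m}{\pi^2L}\gtrsim a^2\min\{1,d\delta\}.
\end{equation}

Against a finite window $n$, the modes need not move at all. Take constant phases $\varphi_j=\xi_j\pi/2$ and $L=m+n+1$. When $g_k$ is forecast for $lL<k<lL+m$, the window starts no earlier than $lL-n$, which is after the previous burst. The available snapshots thus do not depend on the sign of site $k$. The same count gives
\begin{equation}\label{eq:lb3}
\cE_n\ge\frac{b^2m}{\pi^2(m+n+1)}\gtrsim\frac{a^2d}{n+d}.
\end{equation}

\subsection{An amplifying chain}\label{sec:chain}
Now let $e_0,\dots,e_{d-1}$ be the standard basis of $\R^d$. Put $b_j=\min\{\frac12,2^{j-2}\delta\}$ and $L=d+\lceil4/\delta\rceil$. Let $\zeta_j(k)=\xi_{l,j}$ for $lL\le k\le lL+d$, with linear interpolation in between. Define $g_0=e_0/2$ and
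\begin{gather*}
A_ke_0=e_0+\delta\,\mathbf 1_{\{L\text{ divides }k\}}\,e_1,\qquad A_ke_{d-1}=0,\\
A_ke_j=\zeta_j(k)\frac{b_{j+1}}{b_j}e_{j+1}\qquad(1\le j\le d-2).
\end{gather*}
The columns of $A_k$ are orthogonal and have length at most $2$. Those of $A_{k+1}-A_k$ are orthogonal and have length at most $\delta$. The trajectory is
\[
g_{lL+j}=\tfrac12e_0+b_j\,\xi_{l,1}\cdots\xi_{l,j-1}\,e_j\qquad(1\le j\le d-1),
\]
and $g_k=e_0/2$ at all other times. So $|g_k|\le1$, and Lemma~\ref{lem:sign} applies with $\tau_{lL+j}=b_j$ for $2\le j\le d-1$. At least $d-2-\log_2(1/\delta)$ of these $b_j$ equal $\frac12$. Hence
\begin{equation}\label{eq:lb4}
\cE'\ge\frac d{8L}\gtrsim\min\{1,d\delta\}\qquad\text{if }d\ge4+2\log_2(1/\delta).
\end{equation}

\section{Conclusion}
For slowly varying contractions observed in full with bounded noise, we found the optimal long term misfit up to absolute constants. The noise enters quadratically. The drift enters quadratically, cubically or linearly, according to its size relative to $d^{-3}$ and $d^{-2}$, until the misfit saturates at $\delta=1/d$. A damped Kalman filter attains the rate below saturation. These results concern forecasts and do not assert that modes or eigenvalues can be recovered. The filter needs $\delta$ and $\sigma$, and we have not optimized the constants. For finite windows outside the range of Theorem~\ref{thm:rate}, we do not claim that our lower bound is sharp.

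\begin{thebibliography}{99}\small
\bibitem{Ghai} U.~Ghai, H.~Lee, K.~Singh, C.~Zhang, and Y.~Zhang, \emph{No-regret prediction in marginally stable systems}, in Proc. COLT, 2020; arXiv:2002.02064.
\bibitem{GS} U.~Grenander and G.~Szeg\H{o}, \emph{Toeplitz Forms and Their Applications}, University of California Press, 1958.
\bibitem{HK} B.~Hassibi and T.~Kailath, \emph{$H^\infty$ bounds for least-squares estimators}, IEEE Trans. Automat. Control, 46 (2001), pp.~309--314.
\bibitem{HW} M.~Herbster and M.~K. Warmuth, \emph{Tracking the best linear predictor}, J. Mach. Learn. Res., 1 (2001), pp.~281--309.
\bibitem{IK} P.~A. Ioannou and P.~V. Kokotovi\'c, \emph{Instability analysis and improvement of robustness of adaptive control}, Automatica, 20 (1984), pp.~583--594.
\bibitem{LLTJ} N.~Liu, S.~Liu, X.~T. Tong, and L.~Jiang, \emph{Estimate of Koopman modes and eigenvalues with Kalman filter}, arXiv:2410.02815, 2024.
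\bibitem{Macesic} S.~Ma\'ce\v{s}i\'c, N.~\v{C}rnjari\'c-\v{Z}ic, and I.~Mezi\'c, \emph{Koopman operator family spectrum for nonautonomous systems}, SIAM J. Appl. Dyn. Syst., 17 (2018), pp.~2478--2515.
\bibitem{Minasyan} E.~Minasyan, P.~Gradu, M.~Simchowitz, and E.~Hazan, \emph{Online control of unknown time-varying dynamical systems}, arXiv:2202.07890, 2022.
\bibitem{MC} E.~Moroshko and K.~Crammer, \emph{A last-step regression algorithm for non-stationary online learning}, in Proc. AISTATS, 2013; arXiv:1303.3754.
\bibitem{Nonomura} T.~Nonomura, H.~Shibata, and R.~Takaki, \emph{Dynamic mode decomposition using a Kalman filter for parameter estimation}, AIP Advances, 8 (2018), 105106.
\bibitem{PaiZheng} C.-F. Pai and Y.~Zheng, \emph{Online nonstochastic prediction: Logarithmic regret via predictive online least squares}, arXiv:2605.04364, 2026.
\bibitem{RAH} Y.~Ran-Milo, A.~Assos, and E.~Hazan, \emph{A memory efficient unified algorithm for online learning of linear dynamical systems}, arXiv:2607.02050, 2026.
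\bibitem{Rowley} C.~W. Rowley, I.~Mezi\'c, S.~Bagheri, P.~Schlatter, and D.~S. Henningson, \emph{Spectral analysis of nonlinear flows}, J. Fluid Mech., 641 (2009), pp.~115--127.
\bibitem{Schmid} P.~J. Schmid, \emph{Dynamic mode decomposition of numerical and experimental data}, J. Fluid Mech., 656 (2010), pp.~5--28.
\bibitem{Sharan} V.~Sharan, S.~Kakade, P.~Liang, and G.~Valiant, \emph{Prediction with a short memory}, arXiv:1612.02526, 2016.
\bibitem{YP} S.~Yasini and K.~Pelckmans, \emph{Worst-case prediction performance analysis of the Kalman filter}, arXiv:1611.02050, 2016.
\bibitem{ZLW} G.~Zames, L.~Lin, and L.~Y. Wang, \emph{Fast identification $n$-widths and uncertainty principles for LTI and slowly varying systems}, IEEE Trans. Automat. Control, 39 (1994), pp.~1827--1838.
\bibitem{Zhang} H.~Zhang, C.~W. Rowley, E.~A. Deem, and L.~N. Cattafesta, \emph{Online dynamic mode decomposition for time-varying systems}, SIAM J. Appl. Dyn. Syst., 18 (2019), pp.~1586--1609.
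\end{thebibliography}

\appendix
\section{Proofs}\label{app}
\subsection{Proofs of the lower bounds}\label{app:lower}
Cycles with random labels have been used before to defeat short windows, in the setting of hidden Markov models \cite{Sharan}. The additional feature of Section~\ref{sec:burst} is that a slow motion of the spectrum hides and reveals the labels.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Clearly $\cE_n\ge\cE_\infty$. For the noise term, take $A_k=I$, $g_k=\xi\sigma u$ with a unit vector $u$, and $\epsilon_k=-g_k$. All snapshots vanish, so Lemma~\ref{lem:sign} gives $\cE_\infty\ge\sigma^2$.

Let $d\ge6$. If $d\delta>1$ then $a=1$, so the last expression in \eqref{eq:lb2} always equals $\min\{1,a^2d\delta\}$. The largest of $\sigma^2$ and the bounds \eqref{eq:lb1}, \eqref{eq:lb2}, \eqref{eq:lb3} is therefore $\gtrsim\Psi_n$.

If $2\le d\le5$, then $\Psi_n\lesssim\sigma^2+\delta^2$. The planar rotations of Remark~\ref{rem:rotation}, extended by the identity, give $\cE_\infty\ge\sin^2(\delta/2)$. All the systems used are orthogonal and satisfy \eqref{eq:spectral}.
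\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:exponent}]
Let $m$ be the smallest even integer with $m^{3/2}\ge60/\Delta$, and let $d=3m$. Let $L$ be the smallest multiple of $m$ with $L-m\ge18/\Delta$. Then $m\ge16$ and $L\lesssim1/\Delta$. Use \eqref{eq:ring} with the tilts of Section~\ref{sec:burst} for $b=1$. Give site $m/2$ the phase $\xi_l\pi/2$ in the $l$-th burst, interpolated linearly between bursts, and give all other sites phase zero. Then \eqref{eq:compat} holds.

The maps $Y$ and $Z$ are $\sqrt2$-Lipschitz in Frobenius norm, and $\|Z(\varphi)-I\|\F\le2$ for $|\varphi|\le\pi/2$. Also $|f'|\le\pi/m$. With $A_*=S\otimes I$ we obtain
\begin{align*}
\|A_{k+1}-A_k\|\F&\le\frac{2\sqrt2\,\pi}{L-m}+\sqrt{2m}\,\frac{2\pi^2}{m^2}\le\Delta,\\
\|A_k-A_*\|\F&\le4+\sqrt{2m}\,\frac\pi m\le6 .
\end{align*}
Reversing $\xi_l$ moves $g_{lL+m/2}$ by $2\sin1$ and changes no earlier snapshot. Lemma~\ref{lem:sign} gives a misfit of at least $(\sin1)^2/L\gtrsim\Delta$.
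\end{proof}

\subsection{Proofs of the upper bounds}\label{app:upper}
\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Under Assumption~\ref{asm}, we have $\|A_0\|\F^2\le d$ and
\[
|\hy_{k+1}-A_k\hy_k|=|\epsilon_{k+1}-A_k\epsilon_k|\le2\sigma,\qquad
\|A_{k+1}-\kappa A_k\|\F\le\sqrt d\,(\delta+\gamma)\le2\sqrt d\,\delta .
\]
Since $q\ge\gamma/w$, Lemma~\ref{lem:energy} below gives
\[
\sum_{k=0}^{T-1}\frac{|\hy_{k+1}-\bar y_{k+1}|^2}{s_k}\le dw+4T\Big(\sigma^2+\frac{d\delta^2w}\gamma\Big).
\]
By \eqref{eq:tuning}, $d\delta^2w/\gamma=\max\{d\delta w,d^2\delta^2\}$. Moreover $d\delta w\le a^2d\delta+\sigma^2$. This is clear if $a=1$, and otherwise it follows from $w\le a^2+d\sigma^2$ and $d^2\delta<1$. By Lemma~\ref{lem:innovation}, $s_k\lesssim1$ for $k\ge n_0$. Drop the terms with $k<n_0$ and use $|\bar y_k-g_k|^2\le2|\bar y_k-\hy_k|^2+2\sigma^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
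The lower bounds are Theorem~\ref{thm:lower}. The zero forecast has misfit at most $1$. Letting $T\to\infty$ in Theorem~\ref{thm:upper} then gives $\cE_\infty\lesssim\Psi_\infty$.

For finite $n$ put $h=\lfloor n/2\rfloor$. Since $w\ge a^2$ and $\log\rho\ge1/(d+1)$, we have $n_0\le3d\log(1/a)\le h$. For $lh\le k<(l+1)h$ and $l\ge1$, forecast $g_{k+1}$ by a copy of Algorithm~\ref{alg} started at time $(l-1)h$. For $k<h$ forecast zero. This forecaster has window $n$. Assumption~\ref{asm} is preserved by forward time shifts, so Theorem~\ref{thm:upper} applies to each copy with $T=2h$. The misfit is therefore
\[
\lesssim\frac{dw}n+\sigma^2+d^2\delta^2+a^2d\delta .
\]
Finally, $dw/n\le2a^2d/(n+d)+d^2\sigma^2/n$, and the last term is at most $\sigma^2$ in both stated cases.
\end{proof}

The first lemma is the classical energy inequality of the Kalman filter; compare \cite{HK}.

\begin{lemma}\label{lem:energy}
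For any $w>0$, $0<\gamma<1$, snapshots $\hy_k$ and matrices $A_k$, Algorithm~\ref{alg} satisfies
\[
\sum_{k<T}\frac{|\hy_{k+1}-\bar y_{k+1}|^2}{s_k}\le w\|A_0\|\F^2+\sum_{k<T}\Big(|\hy_{k+1}-A_k\hy_k|^2+\frac{\|A_{k+1}-\kappa A_k\|\F^2}q\Big).
\]
\end{lemma}

\begin{proof}
Let $D_k=A_k-\hA_k$ and $V_k=\tr(D_kP_k^{-1}D_k\T)$. Put
\[
r=\hy_{k+1}-A_k\hy_k,\qquad v=\hy_{k+1}-\bar y_{k+1}=D_k\hy_k+r,\qquad D^+=D_k-v\hy_k\T P_k^+ .
\]
We have $(P_k^+)^{-1}=P_k^{-1}+\hy_k\hy_k\T$ and $\hy_k\T P_k^+\hy_k=1-1/s_k$. Hence
\begin{align*}
\tr\big(D^+(P_k^+)^{-1}(D^+)\T\big)&=V_k+|D_k\hy_k|^2-2v\T D_k\hy_k+|v|^2(1-1/s_k)\\
&=V_k+|r|^2-|v|^2/s_k .
\end{align*}
The function $(u,P)\mapsto u\T P^{-1}u=\max_x(2x\T u-x\T Px)$ is subadditive. Apply this to the rows of $D_{k+1}=\kappa D^++(A_{k+1}-\kappa A_k)$ and to $P_{k+1}=\kappa^2P_k^++qI$. It gives
\[
V_{k+1}\le V_k+|r|^2-|v|^2/s_k+\|A_{k+1}-\kappa A_k\|\F^2/q .
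\]
Sum over $k$, using $V_0=w\|A_0\|\F^2$ and $V_T\ge0$.
\end{proof}

The next lemma carries the main work. For $0\le n\le k$ and $c=(c_0,\dots,c_n)\in\R^{n+1}$, define
\begin{equation}\label{eq:J}
p_i=\sum_{j=0}^ic_jg_{k-j},\qquad
J_{k,n}(c)=\sum_{j=0}^n\rho^jc_j^2+\frac1d\sum_{i=0}^{n-1}\rho^i|p_i|^2+\rho^n|p_n|^2 .
\end{equation}
A bound on $J_{k,n}(c)$ with $c_0=1$ says that $g_k$ is nearly cancelled by its predecessors, with coefficients and partial sums that decay on the time scale $d$. This is a statement of the same type as the structural lemma of \cite{Ghai}. The control of all the partial sums is what handles the drift. The proof compares the deletion of the first and of the last variable, as in the theory of Toeplitz determinants \cite{GS}.

\begin{lemma}\label{lem:key}
Under Assumption~\ref{asm}, for $1\le n\le k$,
\[
\min_{c_0=1}J_{k,n}(c)\le2\ee^2\exp\big(9d^2\delta\rho^{n/2}\big).
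\]
\end{lemma}

\begin{proof}
Let $\Gamma_{k,n}\succ0$ be the matrix of the quadratic form $J_{k,n}$.

\emph{Step 1: reduction to a time shift.} From \eqref{eq:J}, $J_{k,n}(0,c')=\rho J_{k-1,n-1}(c')$ for $c'\in\R^n$. The Schur complement formula gives
\[
\min_{c_0=1}J_{k,n}(c)=\frac{\det\Gamma_{k,n}}{\rho^n\det\Gamma_{k-1,n-1}} .
\]
If instead $c_n=0$, then $p_n=p_{n-1}$, so
\[
J_{k,n}(c',0)=J_{k,n-1}(c')+\tfrac2d\,\rho^{n-1}|p_{n-1}|^2 .
\]
The added form has rank at most $d$ and is at most $\frac2dJ_{k,n-1}$. It thus increases the determinant by a factor of at most $(1+2/d)^d\le\ee^2$. The last diagonal entry of $\Gamma_{k,n}$ is $\rho^n(1+|g_{k-n}|^2)\le2\rho^n$. By Fischer's inequality, $\det\Gamma_{k,n}\le2\rho^n\ee^2\det\Gamma_{k,n-1}$. With $t=k-1$ and $N=n-1$, we obtain
\begin{equation}\label{eq:ratio}
\min_{c_0=1}J_{k,n}(c)\le2\ee^2\,\frac{\det\Gamma_{t+1,N}}{\det\Gamma_{t,N}} .
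\end{equation}

\emph{Step 2: the effect of the shift.} From now on $c\in\R^{N+1}$. Let $p_i$ and $p_i^+$ be its partial sums at times $t$ and $t+1$. Put $\omega_i=\rho^i/d$ for $i<N$ and $\omega_N=\rho^N$, so that $\sum_i\omega_i\le2\rho^N$. Define
\[
\cL c=\big((\rho^{j/2}c_j)_{j\le N},\ (\sqrt{\omega_i}\,p_i)_{i\le N}\big),
\]
and define $\cL_+$ in the same way with $p_i^+$. Then $\Gamma_{t,N}=\cL\T\cL$ and $\Gamma_{t+1,N}=\cL_+\T\cL_+$. Summation by parts gives
\[
p_i^+=\sum_{j\le i}c_jA_{t-j}g_{t-j}=A_{t-i}p_i+\sum_{j<i}B_jp_j,\qquad B_j=A_{t-j}-A_{t-j-1}.
\]
Use the coordinates $z=\Gamma_{t,N}^{1/2}c$, in which $|z|^2=J_{t,N}(c)$. Then $\cL_+c=Uz+Xz$, where
\[
Uz=\big((\rho^{j/2}c_j)_j,\ (\sqrt{\omega_i}\,A_{t-i}p_i)_i\big),\qquad
Xz=\Big(0,\ \Big(\sqrt{\omega_i}\sum_{j<i}B_jp_j\Big)_i\Big).
\]
Since the $A_{t-i}$ are contractions, $\|U\|\le1$. Write $\mu_0\ge\mu_1\ge\cdots$ for singular values. By Weyl's inequality,
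\begin{equation}\label{eq:nuclear}
\frac{\det\Gamma_{t+1,N}}{\det\Gamma_{t,N}}=\prod_{i=0}^N\mu_i(U+X)^2\le\prod_{i=0}^N\big(1+\mu_i(X)\big)^2\le\exp(2\|X\|_*).
\end{equation}

\emph{Step 3: the nuclear norm.} If $N=0$, then $X=0$. Otherwise omit the zero rows of $X$ and write $X=X_1X_2$. Here
\[
X_2z=\big(d^{-1/2}\rho^{j/4}p_j\big)_{j<N},
\]
and $X_1$ has the blocks $(d\omega_i)^{1/2}\rho^{-j/4}B_j$ for $j<i$ and zero blocks elsewhere. Let
\[
K=\sum_{j\ge0}\rho^{-j/2}=\frac{1+\rho^{-1/2}}{1-\rho^{-1}}\le2(d+1)\le3d .
\]
Since $\|B_j\|\F^2\le d\delta^2$, we have $\|X_1\|\F^2\le2\rho^Nd^2\delta^2K$.

The conditions $c_0=\dots=c_{i-1}=0$ define a subspace of codimension $i$, on which $p_j=0$ for $j<i$. On this subspace,
\[
|X_2z|^2=\sum_{i\le j<N}\rho^{-j/2}\omega_j|p_j|^2\le\rho^{-i/2}|z|^2 .
\]
The Courant--Fischer theorem gives $\mu_i(X_2)^2\le\rho^{-i/2}$, and so $\|X_2\|\F^2\le K$. Consequently
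\[
\|X\|_*\le\|X_1\|\F\|X_2\|\F\le\sqrt2\,\rho^{N/2}d\delta K\le3\sqrt2\,d^2\delta\rho^{n/2}.
\]
As $6\sqrt2<9$, the claim follows from \eqref{eq:ratio} and \eqref{eq:nuclear}.
\end{proof}

\begin{lemma}\label{lem:innovation}
Under Assumption~\ref{asm} and \eqref{eq:tuning}, $s_k\le50\ee^{11}$ for all $k\ge n_0$.
\end{lemma}

\begin{proof}
Write $n=n_0$, so that $w\le\rho^{-n}\le2w$. If $n=0$, then $s_k\le1+|\hy_k|^2/w\le9$. Suppose that $n\ge1$. Then $w<1$, so $w=d^4\delta^2+d\sigma^2$ and $d^2\delta\rho^{n/2}\le1$. Lemma~\ref{lem:key} supplies $c$ with $c_0=1$ and $J:=J_{k,n}(c)\le2\ee^{11}$.

Regard the $\hy_t$ as fixed vectors and introduce an auxiliary Gaussian model. Let $z_0\sim\mathcal N(0,I/w)$ in $\R^d$, and let
\[
z_{t+1}=\kappa z_t+\mathcal N(0,qI),\qquad o_t=z_t\T\hy_t+\mathcal N(0,1),
\]
with independent noises. Then $\mathbb E\,z_tz_{t'}\T=\kappa^{|t-t'|}I/w$. The covariance recursion of the Kalman filter for this model is that of Algorithm~\ref{alg}. Hence
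\[
s_k=\Var(o_k\mid o_0,\dots,o_{k-1})\le\Var\Big(\sum_{j=0}^nc_jo_{k-j}\Big)\le J+\Var\Big(\sum_{j=0}^nc_jz_{k-j}\T\hy_{k-j}\Big).
\]
By summation by parts, the last sum equals
\[
z_{k-n}\T p_n+\sum_{i<n}(z_{k-i}-z_{k-i-1})\T p_i+\sum_{j\le n}c_jz_{k-j}\T\epsilon_{k-j}.
\]
We bound the variances of these three terms.

The first is $|p_n|^2/w\le\rho^{-n}J/w\le2J$.

For the second, the coordinates of $z_t$ are independent. In each coordinate the increments have variance $2\gamma/w$, and covariance $-\gamma^2\kappa^{l-1}/w$ at lag $l\ge1$. Their covariance matrix has absolute row sums at most $4\gamma/w\le4/d$. So the second variance is at most $\frac4d\sum_{i<n}|p_i|^2\le4J$.

For the third, the triangle inequality in $L^2$ and the Cauchy--Schwarz inequality give the bound
\[
\frac{\sigma^2}w\Big(\sum_j|c_j|\Big)^2\le\frac{\sigma^2J}w\sum_{j\ge0}\rho^{-j}=\frac{(d+1)\sigma^2}wJ\le2J .
\]
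Altogether, $s_k\le J+3(2J+4J+2J)=25J$.
\end{proof}

\subsection{Proof for systems with transient growth}\label{app:growth}
\begin{proof}[Proof of Proposition~\ref{prop:growth}]
The lower bound is \eqref{eq:lb4}, and the zero forecast gives $\cE'\le1$. Next run Algorithm~\ref{alg} with $w=1$ and $\gamma=\delta/2$. Then $s_k\le2$, $q\ge\delta/2$ and $\|A_{k+1}-\kappa A_k\|\F\le2\sqrt d\,\delta$. Lemma~\ref{lem:energy} gives $\cE'\le16d\delta$.

For the last bound, let $k\ge d$, $t=k-d$ and $A=A_t$. For $0\le i\le d$,
\[
|g_{t+i}-A^ig_t|=\Big|\sum_{l<i}A^{i-1-l}(A_{t+l}-A)g_{t+l}\Big|\le\sum_{l<i}2^{i-1-l}\,l\sqrt d\,\delta\le2^d\sqrt d\,\delta .
\]
The characteristic polynomial $\sum_{j=0}^dc_j\lambda^{d-j}$ of $A$ satisfies $c_0=1$ and $\sum_j|c_j|\le3^d$. By the Cayley--Hamilton theorem, $|\sum_jc_jg_{k-j}|\le6^d\sqrt d\,\delta$.

Let the forecaster choose the $c$ of least Euclidean norm among those that minimize $|\sum_jc_jg_{k-j}|$ under these two constraints. Let it output $\bar y_{k+1}=-\sum_{j\ge1}c_jg_{k+1-j}$. Then
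\begin{align*}
|g_{k+1}-\bar y_{k+1}|&=\Big|A_k\sum_jc_jg_{k-j}+\sum_jc_j(A_{k-j}-A_k)g_{k-j}\Big|\\
&\le(2\cdot6^d+d\,3^d)\sqrt d\,\delta\le3\cdot6^d\sqrt d\,\delta .
\end{align*}
Squaring gives $\cE'\le9d\cdot36^d\delta^2$.
\end{proof}

\end{document}
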